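# LEARNING THE LYAPUNOV FUNCTION: INSTANCE-OPTIMAL PEAK VIOLATION FOR CONSTRAINED CONTEXTUAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Queue-based algorithms for constrained contextual bandits turn a backlog into a price through a Lyapunov function fixed in advance. The peak of this backlog is the worst violation over any time window, and regression-based guarantees for it are of order $\sqrt T$ or more. We ask how small the peak can be at a given regret, and whether the best Lyapunov function can be learned. Under Slater's condition with an unknown margin, we show that it can be learned from the observed costs alone. For one constraint, the rule is explicit: each price receives a share of the buffer proportional to the square root of the time spent at that price. Under a nondegeneracy condition, this rule matches the best controller that knows the instance, including the leading constant, up to additive learning terms. For every instance and almost every constraint threshold, it achieves $\widetilde O(\sqrt{TU})$ regret with peak violation $\widetilde O((T/U)^{1/4}+U)$, where $U$ bounds the cumulative error of the regression oracles. We extend the instance-optimality result to any fixed number of constraints using optimal transport.

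## 1 INTRODUCTION

In a constrained contextual bandit, a learner seeks high reward while keeping its average cost nonpositive. Many constraints must also hold locally in time. A rate limit or a battery tolerates only a bounded burst, and later savings do not undo an overrun. The relevant measure is then the *peak violation*: the largest total cost over any window of rounds.

Regression-based algorithms attach a price to the cost and explore by inverse-gap weighting (Slivkins et al., 2024; Guo & Liu, 2024). The recent QUID algorithm (Anonymous, 2026) achieves $\widetilde O(T^\theta U^{1-\theta})$ regret for $\theta\in[1/2,1]$. With Slater margin $\epsilon$, its Lemma 4.7 bounds the maximum of a discounted queue by $\widetilde O(\sqrt{TU}/\epsilon)$. That paper uses the lemma to control the final violation, but the same argument controls every window. The bound stays above $\sqrt T$ even when $\theta=1$ and the regret bound is linear. Other recent violation bounds for regression oracles also stop at $\sqrt T$ (Sarkar & Sinha, 2026; Ben Yahmed, 2026).

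The queue is large partly because it does two jobs. It records the backlog $Q_t$, and it sets the price $Q_t/V$ through a quadratic Lyapunov function. A price of order one therefore requires a backlog of order $V$. This suggests a question: *at a given regret, how small can the peak be, and can the dual regulator find the best Lyapunov function by itself?*

Table 1: Guarantees for one constraint under Slater's condition, for a fixed number of actions. Constants in the last two rows depend on the instance.

| Algorithm | Instances | Regret | Peak violation |
|---|---|---|---|
| QUID, $\theta=1/2$ | All | $\widetilde O(\sqrt{TU})$ | $\widetilde O(\sqrt{TU}/\epsilon)$ |
| This paper | All | $\widetilde O(\sqrt{TU}/\epsilon)$ | $\widetilde O(\sqrt{T/U}+U/\epsilon)$ |
| This paper | Almost every threshold | $\widetilde O(\sqrt{TU})$ | $\widetilde O((T/U)^{1/4}+U)$ |
| This paper | Sharp dual minimum | $\widetilde O(\sqrt{TU})$ | $\widetilde O(U)$ |

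We answer the question with a **S**elf-**T**uning regulator with **A**utomatic **R**epair (STAR).

- **Algorithm Design:** The regulator sees only the realized costs, and never the rewards, contexts or predictions. It learns the convex conjugate of the Lyapunov function. In this parametrization, the one-step loss is convex and can be evaluated for every candidate from a single observed cost.
- **Guarantees for One Constraint:** We give finite-time upper and lower bounds on the buffer needed for a given regret. Their leading constants agree on every regular instance (Definition 2.3), whatever the growth of the dual function. The lower bound applies to controllers that know the instance. The additive $U/\epsilon$ in the peak and the factor $1/\epsilon$ in the regret are both necessary in the worst case.
- **Guarantees for Several Constraints:** On regular instances, STAR competes with every fully informed controller that uses a $1-\alpha$ fraction of its buffer, for every fixed $\alpha>0$. The proof transports distributions of prices onto that controller's distribution of backlogs.

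## 2 MODEL AND PRELIMINARIES

There are $T\ge3$ rounds, $K$ actions and $m\le T$ constraints. Contexts, rewards and costs are drawn independently across rounds from an unknown law. After seeing $x_t$, the learner chooses $a_t$ and observes its reward $r_t\in[0,1]$ and cost $c_t\in[-1,1]^m$.

Let $f(x,a)$ and $g(x,a)$ be the conditional means, and let $f(\pi)$ and $g(\pi)$ be their averages under a stationary randomized policy $\pi$. Given the history $\mathcal F_{t-1}$, any strategy plays some such policy $\pi_t$. Let $\pi^\star$ maximize $f(\pi)$ subject to $g(\pi)\le0$, with value $\mathrm{OPT}$. Define

$$\mathrm{Reg}_T=T\,\mathrm{OPT}-\mathbb E\sum_{t}r_t,\qquad \mathrm{Peak}_T=\max_{i\le m}\ \max_{\text{intervals }I}\ \sum_{t\in I}c_{t,i},$$

where the interval may be empty. The peak is the largest coordinate ever reached by the queue $Q_{t+1}=[Q_t+c_t]_+$, $Q_1=0$. Our benchmark $\mathrm{Reg}^\star_T(B)$ is the infimum of the regret over all strategies that **know the instance** and satisfy $\mathbb P(\mathrm{Peak}_T>B)\le1/T$.

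**Assumption 2.1.** *Before each round, oracles return predictors $\widehat f_t$ and $\widehat g_t$ with values in $[0,1]$ and $[-1,1]^m$. With probability at least $1-T^{-2}$, the sums of $(\widehat f_t-f)^2$ and of $\|\widehat g_t-g\|_\infty^2$ along $(x_t,a_t)$ are each at most $U$.*

**Assumption 2.2.** *Some policy has $g_i(\pi)\le-\epsilon$ for all $i$, where $\epsilon>0$ is unknown.*

Let $z_t$ be the conditional expectation, given $\mathcal F_{t-1}$, of the sum of the two squared errors. That sum lies in $[0,5]$. With $\overline U=4U+20\log T$, the tower property and Lemma C.2 of Anonymous (2026) give

$$\mathbb E\sum_t z_t\le\overline U,\qquad \mathbb P\Big(\sum_tz_t>\overline U\Big)\le2T^{-2}.\tag{1}$$

For predicted scores $\widehat L$, the distribution $\mathrm{IGW}_\gamma(\widehat L)$ is $p(a)=1/(\nu+2\gamma(\max\widehat L-\widehat L(a)))$, where $\nu>0$ normalizes it. For every score vector $L$ (Foster & Rakhlin, 2020; Anonymous, 2026, Lemma B.1),

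$$\max_aL(a)-\mathbb E_pL\le K/\gamma+\gamma\,\mathbb E_p(\widehat L-L)^2.\tag{2}$$

**The dual function.** For prices $\lambda\ge0$, let $h(\lambda)=\max_\pi\{f(\pi)-\lambda\cdot g(\pi)\}$. By strong duality, $\min h=\mathrm{OPT}$. Since $h(\lambda)\ge\epsilon\|\lambda\|_1$, every minimizer has $\|\lambda^\star\|_1\le1/\epsilon$. Put $\overline\Lambda=6/\epsilon$ and define two nonnegative gaps:

$$\Delta(\lambda)=h(\lambda)-\mathrm{OPT},\qquad e(\pi,\lambda)=h(\lambda)-f(\pi)+\lambda\cdot g(\pi).$$

Let $\Pi_\zeta$ contain the policies for which some $\lambda\ge0$ satisfies $\Delta(\lambda)\le\zeta$ and $f(\pi)-\lambda\cdot g(\pi)\ge\mathrm{OPT}-\zeta$. By definition,

$$\pi\notin\Pi_\zeta\quad\Longrightarrow\quad\Delta(\lambda)+e(\pi,\lambda)>\zeta\quad\text{for all }\lambda\ge0.\tag{3}$$

**Definition 2.3.** *An instance is regular if $g(\pi^\star)=0$, the matrix $\Sigma=\mathbb E_{\pi^\star}[cc^\top]$ is positive definite, and at every minimizer $\lambda^\star$ of $h$ the action maximizing $f(x,a)-\lambda^\star\cdot g(x,a)$ is almost surely unique.*

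The policy $\pi^\star$ is a best response to every optimal price. On a regular instance it therefore plays a deterministic action $a^\star(x)$, and

$$\tau(\zeta):=\sup_{\pi\in\Pi_\zeta}\mathbb P_\pi\big(a\ne a^\star(x)\big)\to0\quad\text{as }\zeta\to0.\tag{4}$$

Indeed, take $\pi_k\in\Pi_{\zeta_k}$ with $\zeta_k\to0$. Along a subsequence, the witnessing prices converge to a minimizer $\lambda^\star$, so $e(\pi_k,\lambda^\star)\to0$. The gap between the best two actions at $\lambda^\star$ is almost surely positive, which gives (4).

## 3 ALGORITHM DESIGN

STAR takes a buffer size $B\ge1$ and runs in phases, each with a price range $P=[0,\Lambda]^m$. Call $\Psi:P\to\mathbb R$ *admissible* if it is convex and continuously differentiable, $\Psi(0)=0$, and $\nabla\Psi\in[0,B]^m$. Its Lyapunov function is

$$\Phi(q)=\max_{\lambda\in P}\{\lambda\cdot q-\Psi(\lambda)\}.$$

Thus $\nabla\Psi(\lambda)$ is the backlog at which the price $\lambda$ is charged.

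**Algorithm 1: STAR**

Initialize $\Lambda=1$, backlog $Z=0$, debt $Y=0$ and test statistic $W=0\in\mathbb R^m$. In each round, perform one of the following steps and update the oracles.

1. **Main round, if $Y<1/\Lambda$.**
   - Obtain $\Psi_t$ from the regulator and choose $\lambda_t\in\arg\max_{\lambda\in P}\{\lambda\cdot Z-\Psi_t(\lambda)\}$.
   - Play $\mathrm{IGW}_\gamma(\widehat f_t-\lambda_t\cdot\widehat g_t)$ with $\gamma=\sqrt{KT/\overline U}/(m\Lambda)$, and pass $c_t$ to the regulator.
   - Let $o_t=[Z+c_t-B\mathbf 1]_+$. Add $\|o_t\|_1$ to $Y$, and replace $Z$ by $Z+c_t$ clipped to $[0,B]^m$.
2. **Repair round, otherwise.**
   - Play $\mathrm{IGW}_{K\Lambda}(-\omega\cdot\widehat g_t)$, where $\omega$ is the probability vector with $\omega_i\propto e^{W_i/(4\Lambda)}$.
   - Subtract $1/\Lambda$ from $Y$ and set $W\leftarrow[W+c_t+\mathbf 1/\Lambda]_+$.
   - If $\|W\|_\infty>2K\Lambda\overline U$, start a new phase: double $\Lambda$, reset $Y$, $W$ and the regulator, and keep $Z$.

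Each unit of overflow thus buys $\Lambda$ repair rounds. When discussing a regulator, we index only the main rounds of one phase.

- **Square-Root Regulator ($m=1$).** Maintain a weight function on $[0,\Lambda]$, starting from $v_1\equiv\sqrt{B/\Lambda}$. Set
$$S_t=\int_0^\Lambda v_t,\qquad \Psi_t'(\lambda)=M_t(\lambda):=\frac B{S_t}\int_0^\lambda v_t.$$
Let $k_t(\lambda)=|Z_t+c_t-M_t(\lambda)|$ when $M_t(\lambda)$ lies between $Z_t$ and $Z_t+c_t$, and let $k_t(\lambda)=0$ otherwise. Update
$$v_{t+1}=v_t+\frac B{2S_t}k_t.\tag{5}$$
To first order, this adds mass $c_t^2/2$ to $v_t^2$ at the prices just crossed. Hence $v_t^2$ records the variance-weighted time spent at each price, and the buffer is allocated in proportion to its square root.

- **Aggregating Regulator (any $m$).** Define the loss
$$\ell(\Psi;\lambda,c)=\max_{\mu\in P}\big\{(\mu-\lambda)\cdot(c+\nabla\Psi(\lambda))-\Psi(\mu)+\Psi(\lambda)\big\}\in[0,m\Lambda].\tag{6}$$
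As a maximum of affine expressions, it is convex in $\Psi$ and in $c$. Appendix B.1 specifies a finite dictionary $\mathcal C$ of admissible functions that depends only on $(T,B,\Lambda,m)$. With $\beta=1/\log T$ and $\eta=\beta/(m\Lambda B)$, use
$$\Psi_t=\sum_{\Psi\in\mathcal C}p_t(\Psi)\Psi,\qquad p_t(\Psi)\propto\exp\Big(-\eta\sum_{s<t}\ell(\Psi;\lambda_s,c_s)\Big).$$

## 4 THEORETICAL ANALYSIS

### 4.1 MAIN GUARANTEES

Assumptions 2.1 and 2.2 are in force throughout. With either regulator, Lemma 4.5 shows that with probability at least $1-3T^{-2}$,

$$\mathrm{Peak}_T\le B+36(K\overline U+m)/\epsilon.\tag{7}$$

For one constraint, the tradeoff is governed by

$$I(\delta)=\int_0^{\overline\Lambda}\frac{d\lambda}{\Delta(\lambda)+\delta}.$$

Ata et al. (2005) derived the corresponding integral for a Brownian system with a known model.

**Theorem 4.1.** *Let $m=1$, $0<\delta\le\zeta\le1$, $\delta<1$ and $L=\log(1/\delta)$.*

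*(a) Suppose $\mathbb E_\pi c^2\le\overline\sigma^2$ on $\Pi_\zeta$, where $\overline\sigma\in(0,1]$. If*
$$2B\ge\Big(\sqrt{\overline\sigma^2I(\delta)+\overline\Lambda/\zeta}+\sqrt{2L}\Big)^2,$$
*then STAR with the square-root regulator satisfies*
$$\mathrm{Reg}_T\le\delta T+\frac{36\sqrt{KT\overline U}+84B\log T}{\epsilon}+1.$$

*(b) Suppose $\mathbb E_\pi c^2\ge\underline\sigma^2>0$ on $\Pi_\zeta$. If*
$$2B+4\le\underline\sigma^2I(\delta)-4\underline\sigma\sqrt{I(\delta)L}-\overline\Lambda/\zeta,$$
*then $\mathrm{Reg}_T^\star(B)\ge\delta T-\overline\Lambda(B+1)$.*

The algorithm does not use $\delta$, $\zeta$ or $\overline\sigma$. The choice $\zeta=\overline\sigma=1$ is always allowed in (a).

**Corollary 4.2.** *Let $m=1$. Constants in parts 2–4 may depend on the instance.*

1. *On every instance, $\mathrm{Reg}_T=O\big((T/B+\sqrt{KT\overline U}+B\log T)/\epsilon\big)$.*
2. *Impose the threshold $g(\pi)\le b$ by using the cost $(c_t-b)/2$. For almost every $b\in(\min_\pi g(\pi),1)$, we have $\mathrm{Reg}_T=O(T/B^2+\sqrt{KT\overline U}+B\log T)$, with a constant that also depends on $b$.*
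3. *If $\Delta(\lambda)\ge A|\lambda-\lambda^\star|$ for some $A>0$, then $B=\log^2T$ gives $\mathrm{Reg}_T=O(\sqrt{KT\overline U})$.*
4. *On a regular instance with $\sigma^2=\Sigma$, both thresholds on $B$ in Theorem 4.1 are $(1+o(1))\sigma^2I(\delta)/2$ as $\delta\to0$, for suitable $\zeta$. In particular, suppose $\Delta(\lambda)\sim A(\lambda-\lambda^\star)^2$ near $\lambda^\star>0$, and $K\overline U\ll B\ll(T/(K\overline U))^{1/4}$. Then the bound (7) is $(1+o(1))B$, and both $\mathrm{Reg}_T$ and $\mathrm{Reg}_T^\star(B)$ equal*
$$(1+o(1))\,\frac{\pi^2\sigma^4}{4A}\cdot\frac{T}{B^2}\qquad(\pi=3.14\ldots).$$

Table 1 follows by taking $B=(T/(K\overline U))^{1/2}$, $(T/(K\overline U))^{1/4}$ and $\log^2T$. For several constraints, we compare directly with the best informed controller.

**Theorem 4.3.** *Fix $m$, a regular instance and $\alpha\in(0,1)$. For all sufficiently large $T$ and all $B\in[\log^4T,\sqrt T]$, STAR with the aggregating regulator satisfies*
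$$\mathrm{Reg}_T\le\mathrm{Reg}_T^\star\big((1-\alpha)B\big)+\frac{36m\sqrt{KT\overline U}}{\epsilon}+O\big(B\log^{3m+4}T\big).$$
*The algorithm does not depend on $\alpha$ or on the instance.*

The two oracle-dependent terms cannot be improved in the worst case beyond logarithmic factors.

**Proposition 4.4.** *Let $K\ge8$, $N\ge1$, $\epsilon\le1/8$ and $T\ge NK/\epsilon^2$. There is a family of one-constraint instances with at most $K+1$ actions, margin $\epsilon$ and $U=O(N\log K+\log T)$ such that:*

1. *Every learner has $\mathbb E\,\mathrm{Peak}_T=\Omega(NK/\epsilon)$ on some member.*
2. *Every learner with $\mathbb E\,\mathrm{Peak}_T\le\sqrt{NKT}/64$ on all members has $\mathrm{Reg}_T=\Omega(\sqrt{NKT}/\epsilon)$ on some member.*

Thus QUID's margin-free regret cannot be retained at small peaks. The corollary and the proposition are proved in Appendix C.

### 4.2 PEAK VIOLATION AND REDUCTION TO THE REGULATOR

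Write $e_t=e(\pi_t,\lambda_t)$. For each phase, define $\Gamma_\Lambda=\sum_t(\Lambda\|o_t\|_1-\lambda_t\cdot c_t)$, summed over its main rounds.

**Lemma 4.5.** *The bound (7) holds with probability at least $1-3T^{-2}$. Suppose also that $\delta,C\ge0$ and every phase with $\Lambda\le\overline\Lambda$ satisfies*
$$\mathbb E\,\Gamma_\Lambda\le\mathbb E\sum_t\big(\Delta(\lambda_t)+e_t+\delta\big)+\Lambda C,\tag{8}$$
*where the sum is over its main rounds. Then $\mathrm{Reg}_T\le\delta T+(36m\sqrt{KT\overline U}+12C)/\epsilon+1$.*

*Proof.* Consider the first phase with $\Lambda\ge3/\epsilon$, if it is reached. In it $\Lambda<\overline\Lambda$. By (2), each repair round has
$$\omega\cdot g(\pi_t)\le-\epsilon+1/\Lambda+K\Lambda z_t.$$
Let $\Xi_t=\sum_ie^{W_{t,i}/(4\Lambda)}$. We use $e^{[y]_+}\le1+e^y$, the bound $e^y\le1+y+y^2$ for $|y|\le1$, and $|c_{t,i}+1/\Lambda|\le2$. They give
$$\mathbb E[\Xi_{t+1}\mid\mathcal F_{t-1}]\le m+\Xi_t\Big(1+\frac{\omega\cdot g(\pi_t)+2/\Lambda}{4\Lambda}\Big)\le m+\Xi_te^{Kz_t/4}.$$
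Main rounds leave $\Xi_t$ unchanged. During this phase, therefore,
$$\Xi_t\exp\Big(-\frac K4\sum_{s<t}z_s\Big)+m(T+1-t)$$
is a nonnegative supermartingale with initial value at most $T^3$. By Ville's inequality and (1), with probability at least $1-3T^{-2}$ we always have
$$\|W\|_\infty\le K\Lambda\overline U+20\Lambda\log T\le2K\Lambda\overline U.$$
On this event the phase never ends.

Fix a window and a coordinate $i$. The main rounds in the window have total cost at most $B+\sum\|o_t\|_1$. Suppose the intersection of the window with one phase contains $n$ repair rounds. Its total overflow is at most $n/\Lambda+m+1$, because $0\le Y\le m+1$. Its repair rounds have total cost at most $-n/\Lambda+2K\Lambda\overline U+2$, by the bound on $W$. Summing over phases, with $\sum\Lambda\le12/\epsilon$, proves (7).

For the regret, each main round contributes
$$\mathrm{OPT}-f(\pi_t)=e_t-\Delta(\lambda_t)-\lambda_t\cdot g(\pi_t).$$
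A phase has at most $\Lambda\sum\|o_t\|_1$ repair rounds, each contributing at most one. Phases with $\Lambda>\overline\Lambda$ contribute at most $3/T\le1$ in expectation. Hence (8) gives $\mathrm{Reg}_T\le\delta T+2\mathbb E\sum e_t+12C/\epsilon+1$, where the sum is over main rounds with $\Lambda\le\overline\Lambda$.

Finally, (2) and Cauchy–Schwarz give $e_t\le K/\gamma+\gamma(1+m^2\Lambda^2)z_t$. By (1), $\mathbb E\sum e_t\le3m\overline\Lambda\sqrt{KT\overline U}$. ∎

To bound $\Gamma_\Lambda$, set $D_t=\Phi_t(Z_t+c_t)-\Phi_t(Z_t)-\lambda_t\cdot c_t$. By admissibility, the maximizer defining $\Phi_t(q)$ can be taken with $\lambda_i=\Lambda$ when $q_i\ge B$, and with $\lambda_i=0$ when $q_i\le0$. Consequently $\Phi_t(Z_t+c_t)=\Phi_t(Z_{t+1})+\Lambda\|o_t\|_1$. Since $0\le\Phi_t\le m\Lambda B$ on the buffer, telescoping gives

$$\Gamma_\Lambda\le\sum_tD_t+m\Lambda B+\sum_t\|\Psi_{t+1}-\Psi_t\|_\infty.\tag{9}$$

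### 4.3 REGRET WITH ONE CONSTRAINT

The next lemma is deterministic. It shows that (5) competes simultaneously with all sufficiently regular allocations of the buffer among prices.

**Lemma 4.6.** *Let $\varphi:[0,\Lambda]\to(0,1]$ be $\alpha$-Lipschitz, with $(1+\alpha)\int_0^\Lambda d\lambda/\varphi\le2B$. For every cost sequence, the square-root regulator satisfies*
$$\Gamma_\Lambda\le\sum_t\varphi(\lambda_t)c_t^2+7\Lambda B\log T.$$

*Proof.* Let the phase have $n$ main rounds. Since $\Phi_t(q)=\int_0^\Lambda[q-M_t(\lambda)]_+d\lambda$, we have $D_t=\int k_t\le\Lambda$. Integrating (5) gives $S_{t+1}=S_t+BD_t/(2S_t)$, so
$$B\sum_tD_t\le S_{n+1}^2.\tag{10}$$

Put $\vartheta_t=BD_t/(2S_t^2)$. As $S_1^2=B\Lambda$, we have $\vartheta_t\le1/2$ and $S_{t+1}-S_t\le S_1/2$. Thus $\sum\vartheta_t\le2\log(S_{n+1}/S_1)\le2\log T$. The function $M_{t+1}$ is a convex combination of $M_t$ and a $[0,B]$-valued function, with weight at most $\vartheta_t$ on the latter. The last sum in (9) is therefore at most $2\Lambda B\log T$.

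Squaring (5) gives
$$v_{t+1}^2-v_t^2=M_t'k_t+\frac{B^2k_t^2}{4S_t^2}.$$
Since $k_t\le1$, the second term integrates to at most $B\vartheta_t/2$. For the first term, the substitution $y=M_t(\lambda)$ gives $\int M_t'k_t\le c_t^2/2$. On its support, $k_t$ decreases away from $\lambda_t$ at rate $M_t'$. Integration by parts then gives
$$\int|\lambda-\lambda_t|\,M_t'k_t\le\frac12\int k_t^2\le\frac{D_t}2.$$
Multiply the identity for $v_{t+1}^2-v_t^2$ by $\varphi$, integrate, and sum over $t$. Using the Lipschitz bound and $\int v_1^2=B$, we obtain
$$2\int\varphi v_{n+1}^2\le\sum_t\big(\varphi(\lambda_t)c_t^2+\alpha D_t\big)+4B\log T.$$

By (10) and Cauchy–Schwarz,
$$(1+\alpha)\sum_tD_t\le\frac{1+\alpha}B\Big(\int\frac1\varphi\Big)\Big(\int\varphi v_{n+1}^2\Big)\le2\int\varphi v_{n+1}^2.$$
Hence $\sum D_t\le\sum\varphi(\lambda_t)c_t^2+4B\log T$. Substituting in (9) completes the proof. ∎

*Proof of Theorem 4.1(a).* Let $u=(\Delta+\delta)/\overline\sigma^2$ on $[0,\overline\Lambda]$, and define
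$$u_\alpha(\lambda)=\min_{\mu\in[0,\overline\Lambda]}\{u(\mu)+\alpha|\lambda-\mu|\},\qquad\varphi=\min\{u_\alpha,\zeta\}.$$
By convexity, $u_\alpha$ equals $u$ on an interval and is affine with slope $\pm\alpha$ outside it. It is at least $\delta$ everywhere. With $X=\overline\sigma^2I(\delta)+\overline\Lambda/\zeta$, it follows that $\int1/\varphi\le X+2L/\alpha$. Taking $\alpha=\sqrt{2L/X}$ yields
$$(1+\alpha)\int\frac1\varphi\le(\sqrt X+\sqrt{2L})^2\le2B.$$
Thus Lemma 4.6 applies in every phase with $\Lambda\le\overline\Lambda$.

If $\pi_t\in\Pi_\zeta$, then $\varphi(\lambda_t)\mathbb E_{\pi_t}c^2\le\Delta(\lambda_t)+\delta$. Otherwise this product is at most $\zeta\le\Delta(\lambda_t)+e_t$, by (3). So (8) holds with $C=7B\log T$. ∎

### 4.4 LOWER BOUND WITH ONE CONSTRAINT

*Proof of Theorem 4.1(b).* Put $\psi=\Delta+\delta$ and $X=\underline\sigma^2I(\delta)$. The hypothesis forces $X>16L$. Define
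$$b=2\sqrt{L/X}<\tfrac12,\qquad\kappa=\frac2{(1-b)\underline\sigma^2}\ge2.$$
Let $J\subseteq[0,\overline\Lambda]$ be the smallest closed interval containing the differentiability points at which $\Delta\le\zeta$ and $|\Delta'|\le b/\kappa$. On $J$, we have $\Delta\le\zeta$, and $\psi$ is $(b/\kappa)$-Lipschitz.

The region $\{\psi>\zeta\}$ contributes at most $\overline\Lambda/\zeta$ to $I(\delta)$. The region $\{\psi\le\zeta,\ |\psi'|>b/\kappa\}$ contributes at most $2L\kappa/b$. Therefore
$$\int_J\frac{d\lambda}{\kappa\psi}\ge\frac{(1-b)X}2-\frac{\overline\Lambda}{2\zeta}-\frac{2L}b\ge B+2.$$
Inverting this integral gives a function $\lambda:[-1,B+1]\to J$ with $\lambda'=\kappa\psi(\lambda)$. Let $\Phi(q)=\int_0^q\lambda$. Then $\log\Phi''$ is $b$-Lipschitz. Since $e^{-b}\ge1-b$, Taylor's theorem gives, for $q\in[0,B]$ and $|c|\le1$,
$$\Phi(q+c)-\Phi(q)\ge\lambda(q)c+\psi(\lambda(q))\,c^2/\underline\sigma^2.$$

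Consequently, every policy satisfies
$$f(\pi)-\mathbb E_\pi[\Phi(q+c)-\Phi(q)]\le\mathrm{OPT}-\delta.\tag{11}$$
For $\pi\in\Pi_\zeta$, the left side is at most $h-\psi=\mathrm{OPT}-\delta$. For $\pi\notin\Pi_\zeta$, it is at most $f(\pi)-\lambda(q)g(\pi)<\mathrm{OPT}-\zeta$.

Now take any strategy allowed in $\mathrm{Reg}^\star_T(B)$. Let $Z_t$ be its queue clipped to $[0,B]$, with overflows $o_t$. There is no overflow when $\mathrm{Peak}_T\le B$, so $\mathbb E\sum o_t\le1$. Also $\Phi(Z_t+c_t)\le\Phi(Z_{t+1})+\overline\Lambda o_t$ and $\Phi(Z_{T+1})\le\overline\Lambda B$. Summing (11) at $q=Z_t$ proves the claim. ∎

### 4.5 REGRET WITH SEVERAL CONSTRAINTS

The learner cannot observe the queue that another Lyapunov function would have produced. It can, however, evaluate (6) for that function at its own price, and this suffices.

**Lemma 4.7.** *For every cost sequence and every $\Psi\in\mathcal C$, the aggregating regulator satisfies*
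$$\Gamma_\Lambda\le\frac{1+\beta}{1-\beta}\Big(\sum_t\ell(\Psi;\lambda_t,c_t)+\frac{\log|\mathcal C|}\eta\Big)+m\Lambda B.$$

*Proof.* Let $\bar\ell_t$ be the average loss under $p_t$. Optimality of $\lambda_t$ gives $(\mu-\lambda_t)\cdot(Z_t-\nabla\Psi_t(\lambda_t))\le0$ for all $\mu\in P$. Together with convexity, this yields $D_t\le\ell(\Psi_t;\lambda_t,c_t)\le\bar\ell_t$.

Since $p_{t+1}\ge p_t(1-\eta\ell)$, the weights move by at most $\eta\bar\ell_t$ in total variation. Admissible functions take values in $[0,m\Lambda B]$, so $\|\Psi_{t+1}-\Psi_t\|_\infty\le\beta\bar\ell_t$.

Finally, $\eta\ell\le\beta$ implies $e^{-\eta\ell}\le1-(1-\beta)\eta\ell$. Comparing the total exponential weight with that of $\Psi$ gives
$$(1-\beta)\sum_t\bar\ell_t\le\sum_t\ell(\Psi;\lambda_t,c_t)+\eta^{-1}\log|\mathcal C|.$$
Substitute these bounds in (9). ∎

Appendix B converts any good controller into a good dictionary element.

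**Lemma 4.8.** *In the setting of Theorem 4.3, $\log|\mathcal C|=O(\log^{3m+3}T)$. If $\mathrm{Reg}^\star_T((1-\alpha)B)$ is finite, there is $\delta>0$ with $\delta T\le\mathrm{Reg}^\star_T((1-\alpha)B)+O(B)$ and the following property. For each phase value $\Lambda\le\overline\Lambda$, some $\Psi\in\mathcal C$ satisfies*
$$\mathbb E_\pi\ell(\Psi;\lambda,c)\le(1-\alpha/5)\big(\Delta(\lambda)+e(\pi,\lambda)+\delta\big)\quad\text{for all }\pi\text{ and all }\lambda\in P.$$

For large $T$, we have $(1-\alpha/5)(1+\beta)/(1-\beta)\le1$. Lemmas 4.7 and 4.8 then give (8) with $C=O(B\log^{3m+4}T)$, which proves Theorem 4.3.

## 5 CONCLUSION

A regulator that sees only costs can learn an asymptotically optimal Lyapunov function, and its oracles need only a cumulative error bound. Two questions remain open. When tied optimal policies have different cost variances, the constants in Theorem 4.1 differ, because STAR does not seek out the less variable policy. For several constraints, our dictionary has quasi-polynomial size, and we do not know an explicit analogue of (5).

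## A RELATED WORK

### A.1 QUEUEING TRADEOFFS

Berry & Gallager (2002) established the square-root law between excess cost and delay. Neely (2007) attained it up to a logarithm without knowing the statistics. Huang & Neely (2011) and Huang et al. (2014) shorten queues by offsetting them with a Lagrange multiplier. Qu & Varma (2026) relate the tradeoff to the curvature of the reward.

The closest exact result is that of Ata et al. (2005). Their equations (23) and (25) give the Brownian counterpart of $B=\sigma^2I(\delta)/2$, and Section 4.4 adapts their verification argument to discrete time. Our contribution is to attain this value under bandit feedback without estimating the dual function or the variance, and to extend the optimality to several constraints.

With learning, Yang et al. (2025) obtain regret $\widetilde O(T^{1-\gamma})$ and maximum queue length $\widetilde O(T^\gamma)$ for $\gamma\le1/6$ in two-sided markets. Freund et al. (2023) identify a learning cost of order $K/\epsilon$ in queueing bandits. Part 1 of Proposition 4.4 is a contextual analogue.

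### A.2 ONLINE LEARNING

Without Slater's condition, Sarkar & Sinha (2026) obtain $O(\sqrt{KTU})$ regret and $O(\sqrt{KTU}\log T)$ violation against benchmarks that are feasible at each context. Aggarwal (2026) studies window violation in online convex optimization with noisy constraints.

The square root in (5) resembles AdaGrad (Duchi et al., 2011), with price levels in place of coordinates. The loss (6) is the usual stability term of mirror descent. Khodak et al. (2019) learn algorithm parameters by minimizing regret bounds, and Gupta et al. (2026) treat mirror maps as experts. We average the maps along a single trajectory and compare the result with arbitrary queue controllers.

## B PROOF OF LEMMA 4.8

Throughout, $T$ is large. Constants and $o(1)$ terms may depend on the instance, $m$ and $\alpha$, but not on $B$ or on the test functions below. Put
$$\zeta=1/\log T,\qquad\overline P=[0,\overline\Lambda]^m,\qquad P^+=[-1,\overline\Lambda+1]^m.$$
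Fix a minimizer $\lambda^\star$ of $h$. Write $|\cdot|$ for the Euclidean norm and $D_\Phi(q,u)=\Phi(q+u)-\Phi(q)-\nabla\Phi(q)\cdot u$.

### B.1 THE DICTIONARY

A *grid measure* $\varrho$ is supported on $(k^{-1}\mathbb Z\cap[-1,1])^m$ for some positive integer $k\le\log T$. Its masses are multiples of $1/T$ in $[0,1]$. A *step function* $\widehat\psi$ is constant on the cells of a partition of $P$ into at most $\log^{3m+2}T$ dyadic cubes. Its values are multiples of $T^{-2}$ in $[0,T]$.

For each pair $(\varrho,\widehat\psi)$, include in $\mathcal C$ one admissible $\Psi$, if one exists, such that for all $\lambda\in P$,
$$\int\ell(\Psi;\lambda,u)\,d\varrho(u)\le\widehat\psi(\lambda),\qquad\max_{u\in[-1,1]^m}\ell(\Psi;\lambda,u)\le\zeta/2.\tag{12}$$
Also include $B|\lambda|^2/(2\Lambda)$, so that $\mathcal C$ is nonempty. There are $2^{O(R)}$ dyadic partitions with at most $R$ cells, so $\log|\mathcal C|=O(\log^{3m+3}T)$.

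We now fix a grid measure for the instance. By (4), we can let $k\to\infty$ so slowly that $k\le\log T$ and $k^m\tau(\zeta)\to0$. Round each cost randomly and without bias to neighboring grid points. Let $\varrho(u)$ be the supremum over $\pi\in\Pi_\zeta$ of the probability of obtaining $u$, rounded up to a multiple of $1/T$. Then
$$\int uu^\top d\varrho=\Sigma+o(1),\qquad\mathbb E_\pi F(c)\le\int F\,d\varrho\tag{13}$$
for every $\pi\in\Pi_\zeta$ and every nonnegative convex $F$. The second statement follows from Jensen's inequality.

### B.2 THE BACKLOG DISTRIBUTION OF A GOOD CONTROLLER

**Lemma B.1.** *There exist:*

- *a number $\delta\in[B/T,O(1)]$ with $\delta T\le\mathrm{Reg}^\star_T((1-\alpha)B)+O(B)$;*
- *a convex function $\psi\ge\delta$ on $\mathbb R^m$ with Lipschitz constant $\kappa=O(\log^2T/B)$, such that $\psi\le\Delta+\delta$ on $\overline P$;*
- *a random vector $q$ with a density supported on $\mathcal B=[0,(1-\alpha^2/2)B]^m$,*

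*such that every convex $\Phi:\mathbb R^m\to\mathbb R$ with subgradients in $P^+$ satisfies*
$$\int\mathbb E\,D_\Phi(q,u)\,d\varrho(u)\le(1-\alpha/3)\,\mathbb E\,\psi(\nabla\Phi(q)).\tag{14}$$

*Proof.* Take a strategy allowed in $\mathrm{Reg}_T^\star((1-\alpha)B)$ whose regret is within one of the infimum. Let $Z_t$ be its queue clipped to $[0,(1-\alpha)B]^m$. Its overflows satisfy $\mathbb E\sum\|o_t\|_1\le m$.

**Step 1: averaging the control.** Define
$$X_t=\sum_{s<t}(c_s-g(\pi_s)),\qquad A_t=Z_t-X_t,\qquad d_t=A_{t+1}-A_t,$$
$$b_t=\mathrm{OPT}-f(\pi_t)+\lambda^\star\cdot d_t+\overline\Lambda\|o_t\|_1.$$
Set all these variables to zero for $t\le0$. Coordinatewise, $d_t\ge g(\pi_t)-o_t$. Hence $b_t\ge e(\pi_t,\lambda^\star)\ge0$ and
$$(\lambda^\star-\lambda)\cdot d_t\le\Delta(\lambda)+b_t\qquad(\lambda\in\overline P).\tag{15}$$
Since $\mathbb E\sum d_t=\mathbb EZ_{T+1}$, the quantity $\mathbb E\sum b_t$ is at most the strategy's regret plus $O(B)$. Define $\delta$ by $\delta T=\mathbb E\sum b_t+C_1B$, for a large constant $C_1\ge1$.

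Let $n=\lceil B^2/\log^2T\rceil$. Write $\bar A_t,\bar d_t,\bar b_t$ for averages over the indices $t-n,\dots,t-1$, and put $y_t=X_t+\bar A_t$. Then $y_t$ and $\bar d_t=(A_t-A_{t-n})/n$ are $\mathcal F_{t-1}$-measurable, and
$$y_{t+1}-y_t=c_t-g(\pi_t)+\bar d_t=O(1).$$
By Azuma's inequality, with probability at least $1-T^{-2}$,
$$|X_t-X_s|=O(\sqrt{n\log T})=o(B)\quad\text{whenever }|t-s|\le n.$$
On this event, $y_t$ stays within $o(B)$ of $[0,(1-\alpha)B]^m$, and $|\bar d_t|\le\kappa$ for a deterministic $\kappa=O(\log^2T/B)$. Define
$$\psi(\lambda)=\delta+\min_{\mu\in\overline P}\{\Delta(\mu)+\kappa|\lambda-\mu|\}.$$
Averaging (15) shows that, on the same event,
$$(\lambda^\star-\lambda)\cdot\bar d_t\le\psi(\lambda)-\delta+\bar b_t\qquad(\lambda\in\mathbb R^m).\tag{16}$$

**Step 2: smoothing the backlog.** Let $\xi$ be an independent vector with independent Laplace coordinates of scale $w=B/\log^2T\ge\log^2T$. Put $\bar\Phi(y)=\mathbb E\,\Phi(y+\xi)$. Differentiating the density shows that $\nabla^2\bar\Phi$ is continuous and has norm $O(1/w)$.

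This Hessian is also the convolution of the positive semidefinite Hessian measure of $\Phi$ with the Laplace density. A bounded shift changes that density by a factor $1\pm O(1/w)$. Hence, for bounded $u$,
$$D_{\bar\Phi}(y,u)=(1\pm o(1))\,\tfrac12u^\top\nabla^2\bar\Phi(y)u.\tag{17}$$

Let $H_t=\nabla^2\bar\Phi(y_t)$, and let $\Sigma_t$ be the conditional covariance of $c_t$. Let $q_0=y_j+\xi$, with $j$ independent and uniform on $\{1,\dots,T\}$. Telescope $\bar\Phi(y_t)-\lambda^\star\cdot y_t$ using (17), and apply (16) at $\lambda=\nabla\Phi(y_t+\xi)$. The endpoints and the exceptional event contribute $O(B)$, so
$$\frac{1-o(1)}2\,\mathbb E\sum_t\operatorname{tr}(\Sigma_tH_t)\le T\,\mathbb E\psi(\nabla\Phi(q_0))-\delta T+\mathbb E\sum_tb_t+O(B)\le T\,\mathbb E\psi(\nabla\Phi(q_0)).$$
The last inequality fixes the choice of $C_1$.

If $e(\pi_t,\lambda^\star)\le\zeta$, then $\pi_t\in\Pi_\zeta$, and regularity gives $\Sigma_t\succeq(1-o(1))\Sigma$. The expected number of other rounds is at most $\delta T/\zeta$. Their contribution to $\mathbb E\sum\operatorname{tr}(\Sigma H_t)$ is $O(\delta T/(\zeta w))=o(\delta T)$. Since $\psi\ge\delta$, we conclude that
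$$\tfrac12\mathbb E\operatorname{tr}(\Sigma H_j)\le(1+o(1))\,\mathbb E\psi(\nabla\Phi(q_0)).\tag{18}$$

**Step 3: dilating.** Let $s=1+\alpha$ and $\Phi_s(y)=\Phi(sy)/s$. Then $D_\Phi(sq_0,u)=sD_{\Phi_s}(q_0,u/s)$. Apply (17) and (18) to $\Phi_s$ and use (13):
$$\int\mathbb E\,D_\Phi(sq_0,u)\,d\varrho(u)\le\frac{1+o(1)}{1+\alpha}\,\mathbb E\psi(\nabla\Phi(sq_0)).$$
With probability $1-O(T^{-2})$, the vector $sq_0$ lies in a fixed cube of side $(1-\alpha^2+o(1))B$. Condition on this event and translate the cube into $\mathcal B$ to obtain $q$. Conditioning costs a factor $1+o(1)$, because $D_\Phi\ge0$ and $B/T\le\psi\le O(1)$ on $P^+$. Since $1/(1+\alpha)\le1-\alpha/2$, this proves (14). ∎

### B.3 FROM A BACKLOG DISTRIBUTION TO A LYAPUNOV FUNCTION

We use two classical theorems. By Brenier (1991), a compactly supported probability measure with a density can be pushed onto any other compactly supported probability measure by the gradient of a convex function. By Sion (1958), a continuous convex–concave function on a product of compact convex sets satisfies $\min\max=\max\min$.

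Let $\mathcal K$ be the set of convex functions on $\mathbb R^m$ that vanish at zero and have subgradients in $\mathcal B$. It is convex, and compact under locally uniform convergence. Let $\chi$ have a smooth density supported on $[-1/T,1/T]^m$, and write $\widetilde\Psi(\lambda)=\mathbb E\,\Psi(\lambda+\chi)$.

**Lemma B.2.** *Some $\Psi\in\mathcal K$ satisfies $\int\ell(\widetilde\Psi;\lambda,u)\,d\varrho(u)\le(1-\alpha/4)\psi(\lambda)$ for every $\lambda\in P$.*

*Proof.* The difference of the two sides is jointly continuous in $(\Psi,\lambda)$ and convex in $\Psi$. By Sion's theorem, it suffices to satisfy the inequality in expectation for each fixed distribution of $\lambda$ on $P$.

Fix such a distribution and let $\lambda'=\lambda+\chi$, with $\chi$ independent. Brenier's theorem gives a convex $\Psi$ such that $\nabla\Psi(\lambda')$ has the law of $q$. We may take $\Psi\in\mathcal K$: replace it by $\sup_{y\in\mathcal B}\{\lambda\cdot y-\Psi^*(y)\}$ and subtract a constant. This preserves its gradient at $\lambda'$ almost surely.

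Identify $q$ with $\nabla\Psi(\lambda')$, and define $\Phi(y)=\max_{\mu\in P^+}\{\mu\cdot y-\Psi(\mu)\}$. The point $\lambda'$ attains this maximum at $y=q$. Since $q$ has a density, $\nabla\Phi(q)=\lambda'$ almost surely. For each $\mu\in P$, we have $\mu+\chi\in P^+$, and hence
$$(\mu-\lambda)\cdot(u+\nabla\Psi(\lambda'))-\Psi(\mu+\chi)+\Psi(\lambda')\le D_\Phi(q,u).$$
Average over $\chi$, maximize over $\mu$, and integrate over $\lambda$ and $u$. By (14),
$$\mathbb E\int\ell(\widetilde\Psi;\lambda,u)\,d\varrho(u)\le(1-\alpha/3)\,\mathbb E\psi(\lambda')\le(1-\alpha/4)\,\mathbb E\psi(\lambda).$$
The last step uses $|\psi(\lambda')-\psi(\lambda)|=O(\kappa/T)=o(\delta)$. ∎

### B.4 COMPLETING THE PROOF

We first show that $\psi$ is close to a step function. Fix $\lambda\in\overline P\setminus\{\lambda^\star\}$, and let $v$ be the unit vector from $\lambda^\star$ toward $\lambda$. Apply (14) to
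$$\Phi(y)=\lambda^\star\cdot y+|\lambda-\lambda^\star|\,\phi(v\cdot y),$$
where $\phi'$ rises linearly from $0$ to $1$ on $[-2mB,2mB]$ and is constant outside. The gradient of $\Phi$ lies on the segment $[\lambda^\star,\lambda]$, on which $\psi\le\psi(\lambda)$. Moreover, $D_\Phi(q,u)=|\lambda-\lambda^\star|(v\cdot u)^2/(8mB)$. Since $\Sigma\succ0$ and $\psi\ge B/T$, we obtain
$$\psi(\lambda)=\Omega\Big(\frac{|\lambda-\lambda^\star|+1/T}{B}\Big).$$

Starting from $P$, split a dyadic cube whenever its side exceeds $(1/T+\operatorname{dist}(\text{cube},\lambda^\star))/\log^3T$. There are $O(\log T)$ scales, and $O(\log^{3m}T)$ cubes are split at each. On every final cube, the bound on $\kappa$ shows that $\psi$ varies by a factor $1+O(1/\log T)$. Thus some step function satisfies
$$(1-\alpha/4)\psi\le\widehat\psi\le(1-\alpha/5)\psi\quad\text{on }P.$$

Take $\widetilde\Psi$ from Lemma B.2, subtract $\widetilde\Psi(0)$, and add $\alpha^2B|\lambda|^2/(4\overline\Lambda)$. The result is admissible. Adding a convex function cannot increase (6), and strong convexity makes the loss $O(1/B)\le\zeta/2$. So (12) is feasible for $(\varrho,\widehat\psi)$, and $\mathcal C$ contains a function $\Psi$ satisfying it.

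If $\pi\in\Pi_\zeta$, then (12) and (13) give
$$\mathbb E_\pi\ell(\Psi;\lambda,c)\le\widehat\psi(\lambda)\le(1-\alpha/5)(\Delta(\lambda)+\delta).$$
Otherwise, (12) and (3) bound this expectation by $(\Delta(\lambda)+e(\pi,\lambda))/2$. This proves Lemma 4.8. ∎

## C REMAINING PROOFS

### C.1 PROOF OF COROLLARY 4.2

For parts 1–3, take $\zeta=\overline\sigma=1$ in Theorem 4.1(a). The claims are trivial when the chosen $\delta$ is at least one.

For part 1, use $I(\delta)\le\overline\Lambda/\delta$ and take $\delta$ to be a large constant multiple of $1/(\epsilon B)$.

For part 2, the function $F(b)=\max\{f(\pi):g(\pi)\le b\}$ is concave, so it has a second-order expansion at almost every $b$. At such a point, $F(b+s)\ge F(b)+F'(b)s-Cs^2$ for small $|s|$. For the shifted instance, $h(\lambda)\ge F(b+s)-\lambda s/2$. With $\lambda^\star=2F'(b)$, this gives
$$\Delta(\lambda)\ge(\lambda^\star-\lambda)s/2-Cs^2.$$
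Taking $s$ to be a small multiple of $\lambda^\star-\lambda$ shows that $\Delta(\lambda)=\Omega((\lambda-\lambda^\star)^2)$ on $[0,\overline\Lambda]$. Hence $I(\delta)=O(\delta^{-1/2})$, and we can take $\delta=O(B^{-2})$.

For part 3, take $\delta=1/T$, for which $I(\delta)=O(\log T)$.

For part 4, uniqueness of the best action and dominated convergence give $h'(\lambda^\star)=-g(\pi^\star)=0$. Thus $\Delta(\lambda)=o(|\lambda-\lambda^\star|)$, which implies $I(\delta)/L\to\infty$. Let $\zeta\to0$ so slowly that $\zeta\ge\delta$ and $1/\zeta=o(I(\delta))$. By (4), both variance bounds can be taken to converge to $\sigma^2$. This proves the first assertion.

In the quadratic case, $I(\delta)\sim\pi/\sqrt{A\delta}$. Apply Theorem 4.1 with $\delta$ slightly above and slightly below $\pi^2\sigma^4/(4AB^2)$. In the stated range, every additive regret term is $o(T/B^2)$. By (7), the lower bound also applies to STAR, with buffer $(1+o(1))B$. ∎

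### C.2 PROOF OF PROPOSITION 4.4

We follow the hidden-arm argument of Auer et al. (2002). Contexts are uniform on $\{1,\dots,N\}$, and each has an independent, uniformly random good arm among $K$ arms. Costs take values $\pm1$, and the good arm's mean cost is lower by $d$. Rewards are known. Exponential weights over the $K^N$ cost functions provide the stated $U$ (Vovk, 1995), using only the learner's observations.

Fix a context, and compare with the model in which that context has no good arm. Each observation of its good arm contributes at most $2d^2$ to the relative entropy. By Pinsker's inequality and averaging over the good arm, the expected fraction of good plays in the first $n$ rounds is at most
$$\frac1K+d\sqrt{\frac n{NK}}\le\frac14\qquad\text{whenever }nd^2\le\frac{NK}{64}.$$

For part 1, give the good arm mean cost $-\epsilon$ and the other arms mean cost $\epsilon$. The first $n=\lfloor NK/(256\epsilon^2)\rfloor$ rounds then have expected total cost at least $\epsilon n/2$.

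For part 2, give all $K$ arms reward one. The good arm has mean cost $\epsilon$, and the others have mean cost $\epsilon+d$, where $d=\sqrt{NK/T}/8$. Add an arm with reward zero and mean cost $-\epsilon$, so that $\mathrm{OPT}=1/2$.

Average over the good arms. The expected number of reward-one plays is $T/2-\mathrm{Reg}_T$, and at most $T/4$ of them are good. Therefore
$$\mathbb E\,\mathrm{Peak}_T\ge\mathbb E\sum_tc_t\ge-2\epsilon\,\mathrm{Reg}_T+d\,(T/4-\mathrm{Reg}_T).$$
Here $d\le\epsilon$ and $dT/4=\sqrt{NKT}/32$. The assumed bound on the peak thus gives $\mathrm{Reg}_T\ge\sqrt{NKT}/(192\epsilon)$. The union of the two families proves the proposition. ∎
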